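# Degree Reduction and Logarithmic Approximation for the Balanced Vertex k-Separator Problem in Graphs Excluding a Topological Minor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a graph on $n$ vertices and integers $k$ and $q$, the Balanced Vertex $k$-Separator Problem asks for the fewest vertices whose deletion leaves $k$ pairwise non-adjacent sets with sizes differing by at most $q$. We study graphs with no subdivision of $K_h$, with unit deletion costs and no bound on the degrees. We prove that all vertex separators of such a graph can be represented in one auxiliary graph whose cycles use only nodes of degree at most three. The loss is polynomial in $h$ and independent of $n$. A subgraph-closed class has representations of this kind with bounded loss if and only if it excludes a topological minor. For graphs with no subdivision of $K_h$, we deduce a vertex analogue of Räcke's cut trees and an $O(h^{11}\log n)$-approximation algorithm that runs in time $n^{O(k)}$ and satisfies the balance constraint exactly.**

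## I. Introduction

A graph can be divided into parts of prescribed sizes by deleting edges or by deleting vertices. For edges there is a general tool. Räcke [13] showed that the cuts of any graph are approximated within $O(\log n)$ by a distribution of trees. Size constraints can be handled exactly on a tree, and this gives an $O(\log n)$-approximation for Minimum Bisection. Vertex deletion is harder, because a single deleted vertex may help to detach many unrelated pieces.

Let $G=(V,E)$ be a simple graph, and let $k\ge2$ and $q\ge0$ be integers. The *Balanced Vertex $k$-Separator Problem* (BVKSP) asks for a smallest set $V_0$ such that $V\setminus V_0$ splits into sets $V_1,\dots,V_k$ with no edge between different sets and with $|V_i|-|V_j|\le q$ for all $i,j$. Cornaz et al. [4] studied it in order to decompose Jacobian matrices for parallel simulation, following the polyhedral work of Balas and de Souza [2] on two parts. They gave a compact formulation, whose linear relaxation only yields $|V_0|\ge0$, and a stronger formulation of exponential size. Their work leaves open how closely the optimum can be determined efficiently.

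Most known guarantees relax the balance. Feige, Hajiaghayi and Lee [6] obtain in this sense a factor $O(\sqrt{\log n})$ in general, and a constant factor when a fixed minor is excluded (see also [1] for planar graphs). For exact balance and two parts, Räcke, Schwartz and Stotz [14] give an $\tilde O(\sqrt n)$-approximation. They also prove polynomial hardness under the Dense versus Random conjecture, and polynomial lower bounds on the quality of trees that represent vertex cuts. If the maximum degree is $\Delta$, the factor $O(\Delta\log n)$ for two parts follows from [13]. For unbounded degrees we know of no published polylogarithmic guarantee with exact balance, even in planar graphs.

We show that large degrees can be removed at constant loss when a topological minor is excluded. This covers planar graphs, all proper minor-closed classes, and bounded-degree graphs with a bounded number of arbitrary vertices added. The last case describes sparse systems with a few global variables. There are three main results, all for unit deletion costs.

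- If $G$ has no subdivision of $K_h$, its separators correspond, within a factor $h^{O(1)}$, to those of a graph in which no node of degree more than three lies on a cycle (Theorem 1).
- Among subgraph-closed classes, a correspondence of this kind with bounded loss exists exactly for those that exclude a topological minor (Theorem 2).
- If $G$ has no subdivision of $K_h$, its separators are approximated within $O(h^9\log n)$ by a distribution of forests (Theorem 3). The BVKSP then has an $O(h^{11}\log n)$-approximation in time $n^{O(k)}$ (Theorem 4).

Replacing a vertex by a path is a standard way to lower degrees, but a separator may then have to cut that path many times. The main point of our proof is that a spanning tree of small degree orders all these paths well at the same time. The use of such trees to describe vertex deletions by few intervals comes from the connectivity oracles of Duan and Pettie [5]. The counting argument in Proposition 2(a),(b) is familiar from kernelization; see Kim et al. [9].

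Section II treats graphs that have a spanning tree of small degree. Section III removes this assumption and proves the converse. Section IV gives the algorithms. We first fix the terminology.

We write $n=|V|\ge2$, and $N(D)$ for the set of vertices outside $D$ with a neighbor in $D$. For $h\ge3$, a graph is *$TK_h$-free* if no subgraph of it is a subdivision of $K_h$. By [3], [10], there is a positive integer $d=O(h^2)$ such that every simple $TK_h$-free graph on $m$ vertices has at most $dm$ edges. A set *separates* two distinct vertices if it meets every path between them, ends included. All hidden constants are absolute.

A *model* of $G$ is a graph $H$ with $V\subseteq V(H)$, together with a *bag* $B_x\subseteq V$ for each node $x$ of $H$, such that:

- (M1) for each $v\in V$, the nodes whose bags contain $v$ induce a connected subgraph $H_v$ that contains the node $v$;
- (M2) the two ends of each edge of $G$ lie in a common bag.

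For $Q\subseteq V(H)$, let $B(Q)=\bigcup_{x\in Q}B_x$ and $w(Q)=\sum_{x\in Q}|B_x|$. We say that $Q$ *covers* $S\subseteq V$ if $S\subseteq Q$ and $Q$ separates in $H$ every pair that $S$ separates in $G$. A model has *width* $b$ if its bags have at most $b$ vertices. It has *stretch* $c$ if every $S$ has a cover with at most $c|S|$ nodes. It is *quasi-cubic* if every node that lies on a cycle has degree at most three.

Covers transfer separators from $G$ to $H$, and bags transfer them back.

**Proposition 1:** In any model, if $Q$ separates $u,v\in V$ in $H$, then $B(Q)$ separates them in $G$.

*Proof:* Suppose a $u$–$v$ path of $G$ avoids $B(Q)$. The union of the subgraphs $H_y$ over its vertices $y$ is connected, contains $u$ and $v$, and avoids $Q$. ∎

## II. Graphs with a spanning tree of small degree

We begin by counting the contacts between a vertex set and a family of connected sets.

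**Proposition 2:** Let $J$ be $TK_h$-free, let $Y\subseteq V(J)$, and let $\mathcal D$ be a family of disjoint connected subsets of $V(J)\setminus Y$. Put $Y_D=N(D)\cap Y$. Then:

(a) at most $d|Y|$ members of $\mathcal D$ have $|Y_D|\ge h$;

(b) at most $h^2d|Y|$ pairs of vertices are contained in a set $Y_D$ with $|Y_D|<h$;

(c) $\sum_{D\in\mathcal D}|Y_D|\le h|\mathcal D|+hd(d+1)|Y|$.

*Proof:* Start with the edgeless graph $A$ on $Y$ and examine the members of $\mathcal D$ in turn. If $Y_D$ contains a pair that is not yet adjacent in $A$, add one such edge and mark $D$. This edge can be realized by a path through $D$, so $J$ contains a subdivision of $A$. Hence $A$ is $TK_h$-free, and at most $d|Y|$ sets are marked. If $D$ is unmarked, then $Y_D$ is a clique of $A$, so $|Y_D|<h$. This proves (a).

Every pair counted in (b) is an edge of $A$ or lies in $Y_D$ for a marked $D$ with $|Y_D|<h$. This proves (b).

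For (c), take a rooted spanning tree of each $J[D]$. For each $y\in Y_D$, put a token labeled $y$ on one neighbor of $y$ in $D$. While the tree holds at least $h$ tokens, choose a deepest vertex $z$ whose subtree holds at least $h$ tokens, and cut this subtree off. Call it a *block* with *center* $z$. In total, at most $h|\mathcal D|$ tokens remain outside the blocks. By (a) applied to the blocks, there are at most $d|Y|$ of them.

Consider a block with $t$ tokens. Their labels are distinct, and each child subtree of the center holds fewer than $h$ of them. Choose all tokens on the center, and one token from each child subtree that has any. This gives at least $t/h$ paths through the block from the center to distinct vertices of $Y$, disjoint except at the center.

Together, these paths form a subdivision of a simple graph whose vertices are $Y$ and the centers. That graph has at most $d(d+1)|Y|$ edges. So the blocks hold at most $hd(d+1)|Y|$ tokens. ∎

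**Proposition 3:** Given a $TK_h$-free graph $J$ and a spanning tree $F$ of maximum degree at most $\Delta$, one can construct in polynomial time a connected model of $J$ with maximum degree at most three, width two and stretch $O(h\Delta+h^5)$. The vertices of $J$ have degree at most one in this model.

*Proof:* Root $F$ and number the vertices in preorder. For each vertex $v$, with neighbors $u_1<\dots<u_r$ in $J$, create the path
$$v,\ (v,u_1),\ \dots,\ (v,u_r).$$
For each edge $uv$ of $J$, join $(u,v)$ to $(v,u)$. Give the node $v$ the bag $\{v\}$, and give $(v,u)$ the bag $\{u,v\}$. All claims except the stretch are immediate.

The empty set covers itself, so let $S\ne\emptyset$. Let $Y$ consist of $S$, the root, and the lowest common ancestors of all pairs in $S$. Then $Y$ is closed under lowest common ancestors and $|Y|\le2|S|$. The family $\mathcal D$ of components of $F-Y$ has at most $\Delta|Y|$ members.

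For each $D\in\mathcal D$, at most one vertex of $Y$ has its parent in $D$, since the lowest common ancestor of two such vertices would lie in $D$. Thus $D$ is a full subtree of $F$ with at most one full subtree removed. It is therefore a union of at most two intervals of the preorder. These intervals and the singletons of $Y$ partition $V(J)$.

Give each component of $J-S$ and each vertex of $S$ its own color. Every interval of the partition is monochromatic. Extend the coloring to the model by giving $(v,u)$ the color of $v$ if $v\notin S$, and the color of $u$ if $v\in S$. An edge of the model whose ends have different colors is of one of three types:

1. an edge $(u,v)(v,u)$ with $u,v\in S$;
2. the first edge on the path of some $v\in S$;
3. an edge $(v,u_i)(v,u_{i+1})$ with $v\in S$ and with $u_i,u_{i+1}$ in different intervals.

The first two types account for at most $(d+1)|S|$ edges. For a fixed $v$, the number of edges of the third type is at most the number of intervals that contain a neighbor of $v$. By Proposition 2(c), their total number is at most
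$$2|E(J[Y])|+2\sum_{D\in\mathcal D}|Y_D|=O(h\Delta+h^5)\,|S|.$$

Let $Q$ consist of $S$ and one end of every edge whose ends have different colors. Every path that avoids $Q$ is monochromatic, so $Q$ covers $S$. ∎

## III. Graphs excluding a topological minor

A $TK_h$-free graph need not have a spanning tree of small degree, as the planar graphs $K_{2,m}$ show. We split the graph into parts that do have one, and join their models by bridges.

**Theorem 1:** Given $h$ and a $TK_h$-free graph $G$, one can construct in polynomial time a quasi-cubic model of $G$ with width $O(h^4)$ and stretch $O(h^5)$, in which no node of $V$ lies on a cycle.

Components can be treated separately, so we assume that $G$ is connected.

### A. Decomposition into cores

Fix a depth-first search tree of $G$, and let $D_v$ consist of $v$ and its descendants. Every edge of $G$ joins a vertex to one of its ancestors. Hence $N(D_v)$ consists of ancestors of $v$, and every connected set has a *top* vertex that is an ancestor of all its other vertices.

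Call $v$ a *head* if $|N(D_v)|<h$. The root is a head. Deleting the tree edge above every other head splits $V$ into connected *cores* $C_v$, one for each head $v$.

A head $u$ is a *successor* of the head $v$ if the parent of $u$ lies in $C_v$. For such $u$, put $A_u=N(D_u)\cap C_v$. The set $D_v$ is the disjoint union of $C_v$ and the sets $D_u$ of its successors, and these sets $D_u$ are pairwise non-adjacent. Moreover,
$$1\le|A_u|<h,\qquad N(D_u)\subseteq A_u\cup N(D_v).\tag{1}$$

Let $P_v$ be the graph on $C_v$ whose edges are the pairs contained in $A_u$ for some successor $u$. Proposition 2(b) gives
$$|E(P_v[Y])|\le h^2d|Y|\qquad\text{for all }Y\subseteq C_v.\tag{2}$$

For each edge of $P_v$, *select* one successor $u$ whose set $A_u$ contains it. Form $J_v$ from $G[C_v]$ by adding, for each selected $u$, one vertex $z_u$ with neighborhood $A_u$. The graph $J_v$ is connected.

**Proposition 4:** The graph $J_v$ is $TK_{h+1}$-free, and a spanning tree of $J_v$ with maximum degree $O(h^4)$ can be found in polynomial time.

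*Proof:* A vertex $z_u$ has degree less than $h$, so it cannot be a branch vertex of a subdivision of $K_{h+1}$. A path through $z_u$ can be rerouted through $D_u$. So such a subdivision in $J_v$ would give one in $G$.

We next show that $J_v-S$ has $O(h^4)|S|$ components for every nonempty $S\subseteq V(J_v)$. Deleting a vertex $z_u$ adds fewer than $h$ components, so it suffices to treat $S\subseteq C_v$.

A component that misses $C_v$ is a single vertex $z_u$ with $A_u\subseteq S$. Then $u$ was selected for an edge of $P_v[S]$. By (2), there are at most $h^2d|S|$ such components.

If two vertices of $C_v$ are connected in $G[D_v]-S$, they are connected in $J_v-S$. Indeed, a passage through a set $D_u$ joins the ends of an edge of $P_v$, and can be replaced using the successor selected for that edge. It therefore suffices to count the components $K$ of $G[D_v]-S$ that meet $C_v$.

At most $|S|+1$ of them contain $v$ or the parent of a vertex of $S$. Any other $K$ is closed under taking children, so $K=D_x$ for its top vertex $x$. Since $K$ meets $C_v$, we have $x\in C_v\setminus\{v\}$. Thus $x$ is not a head, and $|N(K)|\ge h$. Also $N(K)\subseteq S\cup N(D_v)$. By Proposition 2(a), there are at most $d(|S|+h)$ such components. This proves the bound.

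Win [16] proved that, for an integer $\Delta\ge3$, a connected graph has a spanning tree of maximum degree at most $\Delta$ if deleting any set $S$ leaves at most $(\Delta-2)|S|+2$ components. Fürer and Raghavachari [7] find in polynomial time a spanning tree whose maximum degree exceeds the minimum by at most one. These two results complete the proof. ∎

### B. Assembly of the model

*Proof of Theorem 1:* Apply Proposition 3 to each $J_v$, with $h+1$ in place of $h$ and with the tree from Proposition 4. This gives a model $M_v$ of $J_v$ with stretch $O(h^5)$.

By (2), we can order $C_v$ so that each vertex $a$ has at most $2h^2d$ later neighbors in $P_v$. Let $R(a)$ consist of $a$ and these neighbors. The *owner* of a successor $u$ is the first vertex $a$ of $A_u$. Thus $A_u\subseteq R(a)$.

Let $H$ be the disjoint union of the graphs $M_v$, with an additional edge, called a *link*, from each non-root head to its owner. In each bag of $M_v$, replace every $a\in C_v$ by $R(a)$ and every $z_u$ by $A_u$, and then add $N(D_v)$. The new bags have size $O(h^4)$.

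The links join the graphs $M_v$ in the pattern of a tree, so they are bridges. Their ends belong to $V$, and each node of $V$ has degree at most one in its graph $M_v$. Hence no node of $V$ lies on a cycle, and all other nodes have degree at most three.

*Condition (M1).* Let $y\in C_v$. A new bag of $M_v$ contains $y$ exactly when the old bag meets
$$\{a\in C_v: y\in R(a)\}\ \cup\ \{z_u\in V(J_v): y\in A_u\}.$$
This set contains $y$. It is connected in $J_v$, because $y$ and any other member $a\in C_v$ have a common neighbor $z_u$. So the nodes of $M_v$ whose new bags contain $y$ induce a connected subgraph containing the node $y$.

For a head $u\ne v$, the vertex $y$ occurs in $M_u$ only if $y\in N(D_u)$, and then it occurs in every bag of $M_u$. Let $u$ be a successor of $v'$. By (1), either $y\in N(D_{v'})$, or $v'=v$ and $y\in A_u$. In both cases $y$ lies in the bag of the owner of $u$. Following the links upward proves (M1).

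*Condition (M2).* Consider an edge of $G$ whose lower end lies in $C_v$. Either it is an edge of $J_v$, or its upper end belongs to $N(D_v)$. In both cases a bag of $M_v$ contains both ends.

*Stretch.* Fix $S\subseteq V$. Call a head $v$ *active* if $C_v$ meets $S$. Call a successor $u$ of an active head *exposed* if $D_u$ meets $S$.

To each exposed $u$, associate an active head $u^*\in D_u$ of least depth. Then $u$ is the successor, in the direction of $u^*$, of the nearest active head strictly above $u^*$. So $u^*$ determines $u$, and at most $|S|$ heads are exposed.

For active $v$, let $S_v$ consist of $S\cap C_v$ and the vertices $z_u$ of $J_v$ with $u$ exposed. Then $\sum_v|S_v|\le2|S|$. Choose a cover $Q_v$ of $S_v$ in $M_v$ with $O(h^5)|S_v|$ nodes. Let $Q$ be the union of the sets $Q_v$ and the set of exposed heads. Then $S\subseteq Q$ and $|Q|=O(h^5)|S|$.

Take a path in $H-Q$ between two vertices of $V$, and split it at its nodes in $V$. Each segment lies in one graph $M_v$ or is a link. We check that its ends are connected in $G-S$.

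- *The segment lies in $M_v$, and $v$ is not active.* Its ends belong to the connected set $C_v$, which avoids $S$.
- *The segment lies in $M_v$, and $v$ is active.* It avoids $Q_v$, so its ends are joined by a path in $J_v-S_v$. Every $z_u$ on that path can be replaced by a passage through $D_u$, which avoids $S$.
- *The segment links a successor $u$ of $v$ to its owner $a$, and $v$ is not active.* The set $C_v\cup\{u\}$ is connected, contains $a$, and avoids $S$.
- *The segment is such a link, and $v$ is active.* Since $u\notin Q$, it is not exposed. So the connected set $D_u\cup\{a\}$ avoids $S$.

Thus $Q$ covers $S$. ∎

### C. Necessity of the excluded topological minor

Bounded average degree is not enough for Theorem 1.

**Proposition 5:** Let $G$ be obtained from $K_r$, $r\ge3$, by subdividing every edge at least once. If $G$ has a quasi-cubic model of width $b$ and stretch $c$, then $r<52b^2c$.

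*Proof:* We have $b,c\ge1$. All of $V$ lies in one component of the model $H$, so we may assume that $H$ is connected. For a pair $e$ of branch vertices, let $I_e$ be the interior of the corresponding path of $G$. A node $x$ *isolates* $e$ if some component of $H-x$ meets $V$ exactly in $I_e$.

For each $e$, at most one node isolates both $e$ and another pair. To see this, suppose that $x\ne x'$ both do. Let $K$ and $K'$ be the components of $H-x$ and $H-x'$ that contain $I_e$. If $x'\in K$, then $H-K$ is connected, avoids $x'$ and contains $V\setminus I_e$, so $x'$ cannot isolate a second pair. Hence $x'\notin K$, and likewise $x\notin K'$. But $K\cup\{x\}$ is connected and avoids $x'$, so it lies in $K'$, a contradiction. Write $x(e)$ for this node when it exists.

Put $s=\lfloor24bc\rfloor+2$, and suppose that $r\ge2bs$. For a set $S$ of $s$ branch vertices, call a pair $e\subseteq S$ *crowded* if $x(e)$ exists and its bag meets $S\setminus e$. For a uniformly random $S$, conditioned on $e\subseteq S$, this has probability at most $b(s-2)/(r-2)\le1/2$. Fix $S$ in which at most half of the pairs are crowded, and a cover $Q$ of $S$ with $|Q|\le cs$. We discard pairs $e\subseteq S$ in four steps.

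1. Discard the at most $bcs$ pairs for which $I_e$ meets $B(Q)$. For each remaining pair, $I_e$ lies in one component $K_e$ of $H-Q$, by (M1) and (M2). Since $Q$ covers $S$, we have $K_e\cap V=I_e$.
2. Discard the at most $3cs$ pairs for which $K_e$ is adjacent to a node of $Q$ of degree at most three. All edges leaving a remaining $K_e$ are bridges.
3. Discard the pairs for which at least two edges leave $K_e$. If there are $m$ of them, contracting their components turns these edges into a forest with at least $2m$ edges and at most $m+|Q|$ nodes. So $m\le cs$. Each remaining $K_e$ is attached to a single node of $Q$, which isolates $e$.
4. Discard the at most $cs$ pairs that share this node with no other remaining pair.

Let $e$ survive, sharing its node $x$ with $e'\ne e$. Then $x=x(e)$. The node $x$ separates each vertex of $e'$ from its neighbor in $I_{e'}$, and $B_x$ avoids $I_{e'}$. By Proposition 1, $e'\subseteq B_x$. Hence $e$ is crowded.

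All uncrowded pairs were therefore discarded, so $s(s-1)/4\le6bcs$. This contradicts the choice of $s$. Thus $r<2bs\le52b^2c$. ∎

**Theorem 2:** A subgraph-closed class of graphs has quasi-cubic models of bounded width and bounded stretch if and only if, for some $h$, all its members are $TK_h$-free.

*Proof:* Theorem 1 gives one direction. For the other, a subdivision of $K_{r^2}$ contains a subdivision of $K_r$ in which every edge is subdivided. Apply Proposition 5 for arbitrarily large $r$. ∎

## IV. Approximation results

### A. Forest models

We use Räcke's theorem [13] in the form presented in [15, Sections 15.2 and 15.3]. Let $C$ be a connected graph on $m\ge2$ nodes. For an edge $f$ of a tree $T$ on $V(C)$, let $\ell(f)$ be the number of edges of $C$ between the two components of $T-f$. The tree need not be a subgraph of $C$. One can compute in polynomial time a distribution on polynomially many such trees, each with a path $\pi_f$ in $C$ between the ends of every tree edge $f$, such that
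$$\mathbb E\Big[\sum_{f:\,e\in\pi_f}\ell(f)\Big]=O(\log m)\qquad\text{for every }e\in E(C).\tag{3}$$

**Theorem 3:** Given $h$ and a $TK_h$-free graph $G$, one can compute in polynomial time a distribution on polynomially many models of $G$ that are forests, such that for every $S\subseteq V$,
$$\mathbb E\big[\min\{w(Q): Q\text{ covers }S\}\big]=O(h^9\log n)\,|S|.$$

*Proof:* Take the model $H$ of Theorem 1, with width $b=O(h^4)$. Replace the edges of each nontrivial 2-edge-connected component by a random tree as in (3). Using one uniform random number to draw all these trees keeps the support polynomial. Retain every bridge $f$, with $\pi_f=f$ and $\ell(f)=1$. The result is a forest.

Subdivide each edge $f$ of this forest by a node $x_f$ with an empty bag. Then, for each edge $yy'$ of $H$, add the intersection of the original bags of $y$ and $y'$ to every bag on the forest path from $y$ to $y'$. This gives a model with $|B_{x_f}|\le b\,\ell(f)$. Nodes that lie on no cycle of $H$ keep their bags.

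Let $Q$ cover $S$ in $H$, with $|Q|=O(h^5)|S|$, and let $Q^\circ$ be the set of its nodes that lie on cycles. Put
$$Q'=(Q\setminus Q^\circ)\cup\{x_f:\pi_f\text{ meets }Q^\circ\}.$$
Then $S\subseteq Q'$. Take a forest path that joins distinct vertices of $V$ and avoids $Q'$. Replacing each subdivided edge $f$ by $\pi_f$ turns it into a walk in $H$ that avoids $Q$. Hence $Q'$ covers $S$.

A path $\pi_f$ that meets $Q^\circ$ uses one of the at most $3|Q|$ edges incident with $Q^\circ$. Since $H$ has polynomial size, (3) gives $\mathbb E[w(Q')]=O(b\log n)|Q|$. ∎

### B. The Balanced Vertex k-Separator Problem

The compact formulation in [4] allows empty parts, while the strengthened exponential formulation excludes them. The next theorem holds under either convention, provided that the instance is feasible.

**Theorem 4:** Given a $TK_h$-free graph and integers $k\ge2$ and $q\ge0$, one can find in time $n^{O(k)}$ a feasible solution of the BVKSP whose separator has size $O(h^{11}\log n)\cdot\mathrm{OPT}$.

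*Proof:* First test all sets of at most $k$ vertices, using dynamic programming over the remaining components with one size counter per part. This takes time $n^{O(k)}$, so we may assume $\mathrm{OPT}>k$.

For each forest of Theorem 3, minimize $w(Q)$ subject to the following condition: $V$ has a partition $W_1,\dots,W_k$, with sizes differing by at most $q+1$, such that $Q$ separates vertices in different parts. Equivalently, we choose $Q$ and label all nodes with $1,\dots,k$, so that adjacent nodes outside $Q$ have equal labels and the label counts on $V$ differ by at most $q+1$.

Dynamic programming solves this in time $n^{O(k)}$. The state of a subtree records the label of its root, whether the root is in $Q$, and the $k$ counts. Keep the best solution over all forests.

Distributing an optimal separator $V_0$ evenly among the optimal parts gives a partition with sizes differing by at most $q+1$. Any cover of $V_0$ separates its parts. By Theorem 3, the set $X=B(Q)$ therefore satisfies
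$$|X|=O(h^9\log n)\cdot\mathrm{OPT}.\tag{4}$$
By Proposition 1, the sets $W_i\setminus X$ are pairwise non-adjacent. It remains to restore their balance.

Put $m=|X|+k$ and $g=2d$, so that every nonempty subgraph of $G$ has a vertex of degree at most $g$. If $n\le(g+1)m+k(g+2)$, then any feasible solution has a separator of size $O(dm)$. In this case we delete everything or, if the parts must be nonempty, keep $k$ independent vertices found by enumeration.

Otherwise, define
$$L=\min_i|W_i|,\qquad \rho=g+1+\lceil(g+1)m/k\rceil,\qquad L'=\max\{L-\rho,1\}.$$
The total shortfall of the sets $W_i\setminus X$ below $L'$ is at most $m$. While some part has fewer than $L'$ vertices, choose a donor part with at least $L'+g+1$ vertices, and a vertex of the donor with at most $g$ neighbors in it. Delete these neighbors and move the vertex to the short part.

The parts remain non-adjacent, and the shortfall decreases by one. So there are at most $m$ moves. Throughout, the parts contain at least
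$$n-(g+1)m\ \ge\ k(L'+g+1)$$
vertices. This inequality follows from $n\ge kL$ if $L'=L-\rho$, and from the assumption on $n$ if $L'=1$. Hence a donor always exists.

Finally, trim every part to at most $L'+q$ vertices. No part exceeds $L+q+1$ before this step, so at most $k(\rho+1)$ vertices are removed. All sizes now lie in $[L',L'+q]$, and $O(dm)$ vertices have been deleted in total. The theorem follows from (4) and $k<\mathrm{OPT}$. ∎

Two comments concern the sharpness of this result. First, the dependence of the exponent on $k$ cannot be removed unless FPT = W[1]. For a disjoint union of paths and $q=0$, deciding whether $\mathrm{OPT}=0$ contains Unary Bin Packing with $k$ bins, which is W[1]-hard [8]. Any finite approximation ratio would decide this question.

Second, consider $k=2$ and $q=0$ on graphs of maximum degree three and even order. A separator $S$ yields an edge bisection of cost at most $3|S|$, and a bisection of cost $t$ yields a separator of size at most $2t$. A ratio $o(\log n)$ for fixed $h$ would thus also improve the guarantee of [13] for Minimum Bisection on these graphs.

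### C. Related separator problems

The forests do not depend on the size constraints, so they serve for other problems as well. Problem (a) below has the capacity constraints of [2]. For (b), Lee [11] gave a logarithmic guarantee in general graphs that allows the size bound to be exceeded. Problem (c) is a form of critical node detection, and (d) is the exact-size form of small-set vertex expansion [12].

**Proposition 6:** On $TK_h$-free graphs, there is an $O(h^9\log n)$-approximation for minimizing $|S|$ subject to any one of the following conditions:

(a) $G-S$ splits into $k$ pairwise non-adjacent, possibly empty, sets obeying given upper bounds on their sizes;

(b) every component of $G-S$ has at most $p$ vertices;

(c) at most $p$ pairs of vertices are connected in $G-S$.

On the same graphs there is an $O(h^{11}\log n)$-approximation for:

(d) minimizing $|N(A)|$ subject to $|A|=p$, where $p\le n/2$.

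The integer $p$ is part of the input. The running time is $n^{O(k)}$ for (a) and polynomial otherwise.

*Proof:* For (a)–(c), minimize $w(Q)$ in each forest $T$, imposing the condition on the intersections of $V$ with the components of $T-Q$. This is a dynamic program. Its state holds $k$ counts in (a), the size of the root's component in (b), and in addition the number of connected pairs in (c).

Each condition is preserved when vertices are deleted and components are split. So every cover of a feasible $S$ is feasible in $T$. By Proposition 1, $B(Q)$ is feasible in $G$ whenever $Q$ is feasible in $T$. Theorem 3 gives the ratio.

For (d), find over all forests the cheapest $Q$ that separates some set $A\subseteq V$ of size $p$ from $V\setminus A$. Any cover of the neighborhood of an optimal set qualifies. So $X=B(Q)$ has size $O(h^9\log n)\cdot\mathrm{OPT}$, and $N(A\setminus X)\subseteq X$. At least $n/2$ vertices of $G$ have degree at most $4d$. Adding at most $|X|$ of them to $A\setminus X$ gives a set of size $p$ with at most $(4d+1)|X|$ neighbors. ∎

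## V. Conclusion

When a topological minor is excluded, vertex separators can be represented, up to a constant factor, in a graph whose large degrees occur only outside its cycles. No other subgraph-closed class has models of this kind. The reduction makes Räcke's trees available for vertex deletion, and gives a logarithmic approximation for the BVKSP on these classes for every fixed $k$, with exact balance.

We have not optimized the powers of $h$, and we make no claim about practical running times. It remains to narrow the gap between Theorem 1 and Proposition 5, and to determine which guarantees are possible when vertices have different deletion costs.
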